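# Model-free Independent Component Analysis in polynomial time by multiple data-weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Component Analysis (ICA) is routinely applied to data that have no exactly independent coordinates. We prove that if nearly independent coordinates exist, they can be found in polynomial time, with a tolerance that does not depend on the dimension. Dependence is measured by the Wasserstein distance per coordinate to a product distribution, so every sample and every source may violate the ICA model. The only assumption is that one-dimensional projections have exponential tails. No non-Gaussianity is required. For log-concave data at a fixed resolution, and for data close to a mixture of bounded sources, the loss is only a constant factor and an arbitrarily small additive term. The algorithm diagonalizes differences of locally averaged Gaussian-weighted covariance matrices.

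## 1 Introduction

Comon (1994) defined ICA as the search for linear coordinates in which a random vector is least dependent. Like principal component analysis (PCA), this problem makes sense for arbitrary data. But PCA solves its problem on every input, whereas the guarantees for ICA start from a model $X=AS$ with independent, non-Gaussian sources. Real sources are slightly dependent and real sensors are slightly nonlinear. In high dimension these defects add up, and the data can be almost singular with respect to the model.

We first recall what is known. The popular methods, such as JADE (Cardoso and Souloumiac, 1993) and FastICA (Hyvärinen, 1999), optimize surrogates of mutual information. Polynomial-time recovery in the exact model was proved by Frieze et al. (1996), Goyal et al. (2014), Anderson et al. (2015) and Auddy and Yuan (2023), under quantitative non-Gaussianity assumptions. Jha et al. (2026) approach linear ICA through optimal transport.

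A second group of results relaxes the model. Lai et al. (2016), Kothari and Steurer (2017) and Jia et al. (2023) tolerate a small fraction of outliers, so most samples must still follow the model. They also need a cumulant gap or a particular source law. Samworth and Yuan (2012) study a likelihood projection onto the model, without a polynomial-time guarantee. Mesters and Zwiernik (2022) and Ribot et al. (2025) replace independence by weaker exact identities.

A third approach weights the data. Yeredor (2000) used Hessians of the log-characteristic function. Spurek et al. (2018) diagonalize two matrices obtained by Gaussian weighting, and the MWeICA algorithm of Bedychaj et al. (2019) diagonalizes many, with centres drawn from the data. Bedychaj et al. prove that exactly diagonal weighted covariances imply independence, and propose the mean diagonalization error as an index of independence. This leaves open whether approximate diagonalization gives approximate independence. Moreover, a weight of fixed width typically retains an exponentially small part of a high-dimensional sample.

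In this paper we address both points, and obtain a guarantee for Comon's problem that assumes no model. For a random vector $Y$ in $\mathbb R^d$ put
$$\operatorname{dep}(Y)=\frac1d\inf\{W_2^2(Y,T):\ T\text{ has independent components}\},$$
where $W_2$ is the quadratic Wasserstein distance. For whitened $X$ (mean zero, covariance $I$), let $\operatorname{opt}(X)$ be the minimum of $\operatorname{dep}(W^TX)$ over square matrices $W$ with unit columns.

Our main result, Theorem 4.5, concerns whitened data with exponential tails. For every $\varepsilon>0$ there is $\gamma>0$, independent of $d$, such that a polynomial-time algorithm finds an orthogonal $U$ with
$$\operatorname{opt}(X)\le\gamma\quad\Longrightarrow\quad \mathbb E\operatorname{dep}(U^TX)\le\varepsilon .$$
Theorem 4.3 makes the dependence linear under mild regularity. For example, for every whitened log-concave $X$ and every noise level $0<\sigma\le2$,
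$$\mathbb E\operatorname{dep}(U^TX+\sigma Z)\le C_\sigma\operatorname{opt}(X)+\varepsilon ,$$
where $Z$ is standard Gaussian. There is an analogous inequality for mutual information. Theorem 4.2 shows that minimizing an index built from weighted covariances achieves such a bound with no additive term.

The argument relies on drawing the centres from the data, as MWeICA does. The weighted variances of different sources then fluctuate in an uncorrelated way, and the size of each fluctuation controls the cost of missing that source. Section 2 proves the latter fact, Section 3 constructs the algorithm, and Section 4 contains the main theorems. The degree of the polynomial running time depends on $\varepsilon$, and we have not tried to make the algorithm practical.

## 2 Weighted data

Throughout, $d\ge2$ and $\lambda\ge1$, and $C$ denotes absolute constants. The letters $Z,G$, with or without primes, denote standard Gaussian variables or vectors independent of everything else. We write $X^{(t)}=X+\sqrt t\,Z$. The symbol $\|\cdot\|$ is the Frobenius norm of a matrix or the $L^2$ norm of a random variable.

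We say that $X$ has *$\lambda$-exponential tails* if $\mathbb E\exp(|\theta\cdot X|/\lambda)\le2$ for all unit vectors $\theta$. The mutual information $\operatorname{TC}(Y)$ of the components of $Y$ is the minimum of $\operatorname{KL}(Y\|T)$ over $T$ with independent components. Adding the same independent noise to two vectors does not increase $W_2$, and convexity of relative entropy gives
$$\operatorname{KL}(X^{(t)}\|Y^{(t)})\le W_2^2(X,Y)/(2t).\tag{1}$$

Let $X_{[m,s]}$ be the vector whose law is that of $X$ multiplied by the density $\mathcal N(m,sI)$ and normalized. For whitened data MWeICA uses $s=1$. The *weighted mean*
$$b_s(m)=\mathbb EX_{[m,s]}=\mathbb E[X\mid X^{(s)}=m]$$
satisfies
$$\nabla b_s(m)=\tfrac1s\operatorname{cov}X_{[m,s]},\qquad b_s(m)=m+s\nabla\log p_s(m),$$
where $p_s$ is the density of $X^{(s)}$. Put $P_hf(m)=\mathbb Ef(m+\sqrt hZ)$. Then
$$\nabla P_hf(m)=h^{-1/2}\,\mathbb E\big[f(m+\sqrt hZ)Z^T\big].\tag{2}$$
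Thus $s\nabla P_hb_s(m)$ is the average of weighted covariances over centres drawn from $\mathcal N(m,hI)$. The first observation shows that such averages are stable under $L^2$ errors in the weighted mean.

**Observation 2.1.** *If $f(Z)$ is square integrable, where $f$ may be vector valued, then*
$$\int_0^1\mathbb E\|\nabla P_hf(\sqrt{1-h}\,Z)\|^2dh=\mathbb E|f(Z)-\mathbb Ef(Z)|^2 .$$

*Proof.* Apply the Itô isometry to the martingale $P_{1-t}f(B_t)$, where $B$ is a Brownian motion. ∎

**Observation 2.2.** *Let $X,X^0$ have exponential tails and weighted means $b_s,b^0_s$. Then*
$$\int_2^3\mathbb E|b_s(X^{(s)})-b_s^0(X^{(s)})|^2ds\le9\,W_2^2(X+Z,X^0+Z).$$

*Proof.* The de Bruijn identity for relative entropy (Verdú, 2010) says that the integrand equals $-2s^2\frac{d}{ds}\operatorname{KL}(X^{(s)}\|X^{0(s)})$. Hence the integral is at most $18\operatorname{KL}(X^{(2)}\|X^{0(2)})$. Now use (1) with $t=1$. ∎

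Fix $\omega\ge1$. A *source* is a centred real random variable with variance $\omega$ and exponential tails. A *model* is a vector $VS$, where $V$ is orthogonal with columns $v_j$ and the $S_j$ are independent sources. The case $\omega>1$ is used only to change the noise level by rescaling.

Gaussian weights factorize. Therefore the weighted mean of a model is $\sum_jv_jb_j(v_j\cdot y)$, where $b_j$ is the weighted mean of $S_j$.

Consider one source $S$ and a number $s\in[2,3]$. Let $b$ be its weighted mean and $Y=S^{(s)}$. The weight centred at $y$ is a decreasing function of $(S-y)^2$, so it can only decrease the mean of $(S-y)^2$. Hence
$$|b(y)-y|^2\le\omega+y^2,\qquad 0\le b'(y)\le\omega+y^2.\tag{3}$$

For locally Lipschitz $f$ with $f'$ of polynomial growth, define the *fluctuation*
$$F(f)=\operatorname{Var}\big(P_hf'(S^{(s-h)})\big),\qquad h\text{ uniform in }(0,1).$$
Given $h$, the variable in brackets has mean $a=\mathbb Ef'(Y)$, which does not depend on $h$. Observation 2.1, applied conditionally on $S^{(s-1)}$, gives
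$$F(f)=\mathbb E\operatorname{Var}\big(f(Y)-aY\mid S^{(s-1)}\big),\qquad F(f)\le\mathbb Ef(Y)^2.\tag{4}$$
Also, $\sqrt F$ is a seminorm.

Next we measure the cost of missing the source. Let $\tau^t$ be the nondecreasing function for which $\tau^t(G)$ has the law of $S^{(t)}$, and let $r^t(x)=\tau^t(x)-\sqrt{\omega+t}\,x$. For $\kappa\in[0,1]$ put
$$\Delta^t(\kappa)=\kappa\|r^t(G)\|^2+\big\|r^t(G)-r^t(\sqrt{1-\kappa}\,G+\sqrt\kappa\,G')\big\|^2 .$$
For a model we write $F_j,r_j^t,\Delta_j^t$. For an orthogonal matrix $U$ with columns $u_k$, put
$$\kappa_j(U)=1-\max_k(v_j\cdot u_k)^2 .$$

**Proposition 2.3.** *For every model, orthogonal $U$ and $t\ge0$ there is a vector $T$ with independent components such that*
$$W_2^2\big(U^T(VS)^{(t)},T\big)\le4\sum_j\Delta^t_j(\kappa_j(U)).$$

*Proof.* We omit $t$ from $r_j^t$. The vector $(VS)^{(t)}$ has the law of
$$Y^0=\sqrt{\omega+t}\,G+\sum_jv_jr_j(v_j\cdot G).$$
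Let $J=\{j:\kappa_j<1/2\}$. For $j\in J$, let $\tilde u_j$ be the signed column of $U$ with $\tilde u_j\cdot v_j=\sqrt{1-\kappa_j}$. Different indices receive different columns. For $j\notin J$ put $\tilde u_j=0$. In both cases $|v_j-\tilde u_j|^2\le2\kappa_j$. Let
$$\tilde Y=\sqrt{\omega+t}\,G+\sum_{j\in J}\tilde u_jr_j(\tilde u_j\cdot G).$$
The $k$-th coordinate of $T=U^T\tilde Y$ depends only on $u_k\cdot G$, so these coordinates are independent. Finally,
$$Y^0-\tilde Y=\sum_j(v_j-\tilde u_j)\,r_j(v_j\cdot G)+\sum_{j\in J}\tilde u_j\big(r_j(v_j\cdot G)-r_j(\tilde u_j\cdot G)\big).$$
The terms of the first sum are independent and centred. Those of the second are orthogonal vectors. The bound follows. ∎

We now show that the fluctuation of the weighted variance controls this cost. Fluctuations of weighted covariances were used to bound the distance to a Gaussian by Eldan et al. (2020). Step 2 below follows Courtade et al. (2019). Step 3 is a derivative version, for Gaussian convolutions, of the bound on $W_2$ by the Stein discrepancy (Ledoux et al., 2015).

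**Proposition 2.4.** *Let $s\in[2,3]$ and $\kappa\in[0,1]$.*

*(a) If $S^{(1)}$ has Poincaré constant at most $\lambda$, then $\Delta^s(\kappa)\le C\lambda^4\kappa F(b)$.*

*(b) Let $\omega=1$. For all $\lambda$ and $\varepsilon>0$ there is $C_1=C_1(\lambda,\varepsilon)$ such that every source with $\lambda$-exponential tails satisfies $\Delta^0(\kappa)\le C_1\kappa F(b)+\varepsilon$.*

*Proof of (a).* Poincaré constants are subadditive under convolution. Those of $S^{(s-1)}$ and $Y$ are therefore at most $\lambda+1$ and $\lambda+2$. Also $\omega+1\le\lambda$.

**Step 1.** Let $g(y)=b(y)-ay$ with $a=\mathbb Eb'(Y)$. By (4) and the Poincaré inequality,
$$\|g(Y)\|^2=F(b)+\operatorname{Var}P_1g(S^{(s-1)})\le F(b)+(\lambda+1)\|P_1g'(S^{(s-1)})\|^2 .$$
By Jensen's inequality, $\|P_hg'(S^{(s-h)})\|$ is nonincreasing in $h$. So the last squared norm is at most $F(b)$, and $\|g(Y)\|^2\le(\lambda+2)F(b)$.

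Let $p$ be the density of $Y$, let $\rho=p'/p$, and define $\alpha>0$ by $\alpha^{-2}=\mathbb E\rho(Y)^2$. Since $b=y+s\rho$, we have $a=1-s/\alpha^2$ and $g=(s/\alpha^2)(y+\alpha^2\rho)$. The Cramér–Rao inequality gives $\alpha^2\le\omega+s\le\lambda s$. Thus
$$\|Y+\alpha^2\rho(Y)\|^2\le\lambda^2(\lambda+2)F(b).$$

**Step 2.** Put $\chi(y)=p(y)^{-1}\int_y^\infty xp(x)\,dx$. For smooth $\psi$ with compactly supported derivative, integration by parts gives
$$\mathbb E\big[(\chi(Y)-\alpha^2)\psi'(Y)\big]=\mathbb E\big[(Y+\alpha^2\rho(Y))\psi(Y)\big].$$
The factor $Y+\alpha^2\rho(Y)$ is centred. The Poincaré inequality for $\psi(Y)$ and duality now give
$$\|\chi(Y)-\alpha^2\|^2\le\lambda^2(\lambda+2)^2F(b).$$

**Step 3.** Write $\tau=\tau^s$. In the rest of the proof of (a), functions are evaluated at $G$. Let $\varphi,\Phi$ be the standard normal density and distribution function. The function $\varphi\circ\Phi^{-1}$ is concave, and $\mathbb P(Y\le y)=\mathbb E\Phi((y-S)/\sqrt s)$. Jensen's inequality gives
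$$p(y)\le s^{-1/2}\varphi\big(\Phi^{-1}(\mathbb P(Y\le y))\big).$$
Hence $\tau'(x)=\varphi(x)/p(\tau(x))\ge1$.

Put $w(x)=\varphi(x)^{-1}\int_x^\infty\tau\varphi$. A change of variables gives $\chi\circ\tau=\tau'w$. Since $\tau(x)-x$ is nondecreasing and centred, $w\ge1$. In particular $\tau'\in L^2$.

Expand $\tau(x)-\alpha x=\sum_{n\ge1}c_n\mathrm{He}_n(x)$ in Hermite polynomials. Then
$$w-\alpha=\sum_nc_n\mathrm{He}_{n-1},\qquad\tau'-\alpha=\sum_nnc_n\mathrm{He}_{n-1},$$
so these two functions have nonnegative inner product. Multiply the identity
$$\chi\circ\tau-\alpha^2=(\tau'-\alpha)w+\alpha(w-\alpha)$$
by $\tau'-\alpha$ and take expectations. The right side gives at least $\|\tau'-\alpha\|^2$. Therefore $\|\tau'-\alpha\|\le\|\chi\circ\tau-\alpha^2\|$.

**Step 4.** We have $|\sqrt{\omega+s}-\alpha|\le\|\tau-\alpha G\|\le\|\tau'-\alpha\|$. Thus $r=r^s$ satisfies $\|r'\|^2\le4\|\tau'-\alpha\|^2\le C\lambda^4F(b)$. The Hermite expansion gives $\|r\|\le\|r'\|$. Together with $1-z^n\le n(1-z)$, it also bounds the second term of $\Delta^s(\kappa)$ by $2(1-\sqrt{1-\kappa})\|r'\|^2$. Hence $\Delta^s(\kappa)\le3\kappa\|r'\|^2$.

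*Proof of (b).* The admissible pairs (law of $S$, $s$) form a compact set under weak convergence. On this set weak convergence implies convergence in $W_2$, so $r^0$ depends continuously on the law in $L^2$.

The number $F(b)$ is continuous too. Indeed, along a convergent sequence $b'$ converges locally uniformly. We may realize the sources so that they converge almost surely, and (3) with the tail bound gives uniform integrability.

If $F(b)=0$, then $b$ is affine by (4). In that case $Y$, and hence $S$, is Gaussian, and $r^0=0$. We always have $\Delta^0(\kappa)\le5\|r^0(G)\|^2\le20$. By compactness there is $\delta>0$ such that $F(b)\le\delta$ implies $\Delta^0(\kappa)\le\varepsilon$.

The functions $r^0$ form a compact subset of $L^2$. So, after decreasing $\delta$, the condition $\kappa\le\delta$ also implies $\Delta^0(\kappa)\le\varepsilon$. In the remaining case $\kappa F(b)>\delta^2$, and $C_1=20/\delta^2$ works. ∎

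## 3 Construction of the algorithm

We are given independent samples of $X$, and we compare $X$ with an arbitrary model $VS$ that is unknown to the algorithm. Put
$$D=W_2^2(X+Z,VS+Z)\le W_2^2(X,VS).$$
By Propositions 2.3 and 2.4, it suffices to find $U$ for which $\sum_jF_j(b_j)\kappa_j(U)$ is small.

In this section $K\ge1$, the functions $f_j:\mathbb R\to\mathbb R$ are nondecreasing and $K$-Lipschitz, and
$$f(y)=\sum_jv_jf_j(v_j\cdot y).$$
Later $f_j$ will be $b_j$ or a truncation of it.

**Observation 3.1.** *Fix $s\in[2,3]$. Let $h$ be uniform in $(0,1)$ and, given $h$, let $m$ have the law of $X^{(s-h)}$. One can couple $(h,m)$ with a matrix $A^0=\sum_ja_jv_jv_j^T$ so that the $a_j\in[0,K]$ are uncorrelated, $\operatorname{Var}a_j=F_j(f_j)$, and every measurable $g:\mathbb R^d\to\mathbb R^d$ of polynomial growth satisfies*
$$\mathbb E\|\nabla P_hg(m)-A^0\|^2\le2\,\mathbb E|(g-f)(X^{(s)})|^2+2K^2D .$$

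*Proof.* Since $s-1\ge1$, there is a coupling $(\zeta,\zeta^0)$ of $X^{(s-1)}$ and $(VS)^{(s-1)}$ with $\mathbb E|\zeta-\zeta^0|^2\le D$. Take it independent of $h$, and set
$$m=\zeta+\sqrt{1-h}\,Z,\qquad m^0=\zeta^0+\sqrt{1-h}\,Z,\qquad A^0=\nabla P_hf(m^0).$$
Then $a_j=P_hf_j'(v_j\cdot m^0)$. Given $h$, these variables are independent and their means do not depend on $h$. So they are uncorrelated.

Apply Observation 2.1 to $z\mapsto g(\zeta+z)-f(\zeta^0+z)$, conditionally on $(\zeta,\zeta^0)$. It bounds the left side by $\mathbb E|g(\zeta+Z)-f(\zeta^0+Z)|^2$. The claim follows because $f$ is $K$-Lipschitz. ∎

Differences of independent copies of $A^0$ are diagonal in the basis $V$, and the sequences of their diagonal entries are nearly orthogonal. We must recover $V$ from such matrices after a perturbation whose squared norm is proportional to $d$.

The bounds of He and Kressner (2024) for general joint diagonalization lose a power of $d$. Robust orthogonal tensor decomposition (Schramm and Steurer, 2017) is closer to our setting. We need a linear bound for components of arbitrary sizes, and give a direct construction. It uses the approximate-eigenvector functional of Li et al. (2022). It also replaces a basis by a resolution of the identity, as Hastings (2009) does for almost commuting matrices.

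On $\mathbb R^n$ we use $\langle c,c'\rangle_n=\frac1n\sum_rc_rc'_r$ and the associated norm $|\cdot|_n$.

**Diagonalization procedure.** The input consists of symmetric matrices $M_1,\dots,M_n$, the number $K$, and $\eta\in(0,1)$.

1. Let $\mathcal G=(\sqrt\eta\,\mathbb Z\cap[-K,K])^n$ and $H_c=\frac1n\sum_r(M_r-c_rI)^2$. Up to additive error $\eta d$, minimize $\sum_{c\in\mathcal G}\operatorname{tr}(H_c\Pi_c)$ over matrices $\Pi_c\succeq0$ with $\sum_c\Pi_c=I$.
2. For $c\in\mathcal G$ with $|c|_n^2\ge4\eta$, consider the ball $B=\{c'\in\mathcal G:|c'-c|_n\le|c|_n/10\}$. Put $\ell_B=|c|_n$ and $\Pi_B=\sum_{c'\in B}\Pi_{c'}$. Call $B$ *heavy* if the top eigenvalue of $\Pi_B$ is at least $2/3$, and let $w_B$ be a corresponding unit eigenvector. Select a maximal family of disjoint heavy balls.
3. If more than $d$ balls are selected, keep the $d$ with largest $\ell_B$ and drop the others. By a singular value decomposition, find orthonormal vectors $u_B$ minimizing $\sum_{B\text{ kept}}\ell_B^2|u_B-w_B|^2$. Complete them to an orthogonal matrix $U$.

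**Proposition 3.2.** *Let $\xi_1,\dots,\xi_d\in[-K,K]^n$ satisfy $|\langle\xi_i,\xi_j\rangle_n|\le\eta$ for $i\ne j$. Put $M_r^0=\sum_j\xi_{j,r}v_jv_j^T$ and $\mathcal E=\frac1n\sum_r\|M_r-M_r^0\|^2$. Then the output satisfies*
$$\sum_j|\xi_j|_n^2\,\kappa_j(U)\le C(\mathcal E+\eta d).$$

*Proof.* **Step 1.** Round each $\xi_j$ to the grid and assign $v_jv_j^T$ to that grid point. This is a feasible solution of cost at most $2\mathcal E+2\eta d$. So the computed solution costs at most $2\mathcal E+3\eta d$.

Put $\pi(c,j)=v_j^T\Pi_cv_j$. For each $j$ this is a probability distribution on $\mathcal G$. Using $\sum_c\Pi_c=I$, we obtain
$$R:=\sum_{c,j}\pi(c,j)|c-\xi_j|_n^2=\frac1n\sum_{c,r}\|(M_r^0-c_rI)\Pi_c^{1/2}\|^2\le2(2\mathcal E+3\eta d)+2\mathcal E .$$
Let $R_j$ be the part of the first sum with index $j$, and $R_B$ the part with $c\in B$.

**Step 2.** Let $B$ be a selected ball with centre $c$. At most one $j$ satisfies $|\xi_j-c|_n\le0.3\ell_B$, because two such vectors would have inner product at least
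$$\tfrac12(2\cdot0.7^2-0.6^2)\ell_B^2=0.31\ell_B^2>\eta .$$
Call this index $j(B)$. If there is none, choose $j(B)$ arbitrarily. Put $\theta_B=1-(w_B\cdot v_{j(B)})^2$.

Every $\xi_i$ with $i\ne j(B)$ is at distance at least $0.2\ell_B$ from $B$. Moreover $\Pi_B\succeq\frac23w_Bw_B^T$. Thus $R_B\ge0.04\cdot\frac23\ell_B^2\theta_B$, and disjointness gives
$$\sum_B\ell_B^2\theta_B\le38R.\tag{5}$$

**Step 3.** Call a selected ball *accurate* if $\theta_B<1/4$. An accurate ball has $v_{j(B)}^T\Pi_Bv_{j(B)}>1/2$. So accurate balls have distinct indices, and there are at most $d$ of them.

It follows that the number of dropped accurate balls is at most the number of kept inaccurate balls. The latter have values of $\ell_B$ at least as large. By (5),
$$\sum_{B\text{ dropped}}\ell_B^2\le\sum_{B\text{ inaccurate}}\ell_B^2\le CR.\tag{6}$$

Assign $\pm v_{j(B)}$ to each kept accurate ball, and distinct unused vectors $\pm v_i$ to the other kept balls. With the better sign, each assigned vector is within squared distance $8\theta_B$ of $w_B$. Minimality of the $u_B$ and (5) give
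$$\sum_{B\text{ kept}}\ell_B^2|u_B-w_B|^2\le CR.\tag{7}$$

**Step 4.** Call $j$ *good* if $|\xi_j|_n^2\ge\max(5\eta,3000R_j)$. The other indices contribute at most $5\eta d+3000R$ to the sum in the statement.

Let $j$ be good. By Markov's inequality, the grid points within $|\xi_j|_n/30$ of $\xi_j$ have $\pi(\cdot,j)$-mass at least $2/3$. Let $c$ be one of them. Then $|c|_n^2\ge4\eta$, and the ball centred at $c$ contains all of these points. So that ball is heavy.

By maximality it meets a selected ball $B$, with centre $c'$. From $|c-c'|_n\le(|c|_n+\ell_B)/10$ we get $|c|_n\le\frac{11}9\ell_B$, and then
$$|\xi_j-c'|_n\le\tfrac1{29}|c|_n+\tfrac29\ell_B\le0.3\ell_B .$$
Hence $j=j(B)$ and $|\xi_j|_n\le1.3\ell_B$. In particular, different good indices have different balls.

If $B$ is dropped, we use $\kappa_j\le1$. If $B$ is kept, then
$$\sqrt{\kappa_j}\le\operatorname{dist}(u_B,\mathbb Rv_j)\le|u_B-w_B|+\sqrt{\theta_B}.$$
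Summing and using (5)–(7) completes the proof. ∎

It remains to estimate the matrices from polynomially many samples. We learn the weighted mean by polynomial regression, a device also used for Gaussian mixtures by Gatmiry et al. (2024), and then apply (2). We need two published results.

* **Regression** (Györfi et al., 2002, Theorem 11.3). Suppose a real response is bounded by $L$. Fit least squares from $N$ samples in a linear space of dimension $Q$, and truncate the fit to $[-L,L]$. Its expected squared $L^2$ distance to the regression function is at most $CL^2Q(1+\log N)/N$, plus eight times the squared $L^2$ distance from that function to the space.
* **Weighted approximation** (Bernstein's problem; see Lubinsky, 2007, Section 1). For $c>0$, polynomials are dense, in the norm $\sup_y|g(y)|e^{-c|y|}$, among continuous $g$ with $g(y)e^{-c|y|}\to0$ at infinity.

The $K$-Lipschitz functions vanishing at zero form a compact set in this norm. Take $c=1/(2\lambda)$. We obtain a degree $k_0=k_0(\lambda,K,\eta)$ such that every $K$-Lipschitz $g$ has a polynomial $\tilde g$ of degree at most $k_0$ with
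$$\mathbb E\,(g-\tilde g)^2(\theta\cdot X^{(s)})\le\eta\tag{8}$$
for every unit $\theta$, every $s\le3$, and every $X$ with $\lambda$-exponential tails.

Choose $L=L(\lambda,\eta)\ge1$ so that truncation to $[-L,L]$ changes each coordinate of $X$ by at most $\eta$ in mean square. Let $N$ be the least integer with $L^2\binom{d+k_0}{k_0}(1+\log N)/N\le\eta$, and put
$$q=\lceil L^2K^2d/\eta^2\rceil,\qquad n=\big\lceil2K^4\eta^{-2}\log(2d^2K^2/\eta)\big\rceil .$$

> **Algorithm 1** (parameters $\lambda,K,\eta$).
>
> 1. Draw $s$ uniformly from $[2,3]$.
> 2. Take $N$ data points $x_i$ and standard Gaussian vectors $z_i$. Regress each coordinate of $x_i$, truncated to $[-L,L]$, on polynomials of degree at most $k_0$ in $x_i+\sqrt s\,z_i$. Truncate the fitted coordinates to $[-L,L]$, obtaining $\hat b:\mathbb R^d\to\mathbb R^d$.
> 3. Independently for $r=1,\dots,2n$, draw $h$ uniformly from $(0,1)$, a fresh data point $x$, and standard Gaussian $z,z_1,\dots,z_q$. Put $m=x+\sqrt{s-h}\,z$. Let $\hat A_r$ be the Frobenius projection of
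> $$\frac1{q\sqrt h}\sum_{l=1}^q\hat b(m+\sqrt h\,z_l)\,z_l^T$$
> onto the set of symmetric matrices with spectrum in $[0,K]$.
> 4. Apply the diagonalization procedure to $M_r=\hat A_{2r-1}-\hat A_{2r}$, $r=1,\dots,n$, and return $U$.

For fixed parameters, $n=O(\log d)$. Hence the grid and the semidefinite program have polynomial size. The algorithm uses $d^{O_{\lambda,K,\eta}(1)}$ samples and operations, in real arithmetic with the usual eigenvalue primitives.

**Proposition 3.3.** *Let $X$ have $\lambda$-exponential tails. Allow the functions $f_j$ to depend on $s$, and put $e=\int_2^3\mathbb E|(b_s-f)(X^{(s)})|^2ds$. The output of Algorithm 1 satisfies*
$$\mathbb E\sum_jF_j(f_j)\,\kappa_j(U)\le C(e+K^2D+\eta d).$$

*Proof.* Write $\Gamma=e+K^2D+\eta d$.

The regression function of the truncated data is within $\eta d$ of $b_s$ in mean square. By (8), the polynomial map $\sum_jv_j\tilde f_j(v_j\cdot y)$ is within $\eta d$ of $f$ in mean square. Apply the regression theorem to each coordinate, sum, and average over $s$. This gives
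$$\mathbb E|(\hat b-f)(X^{(s)})|^2\le C\Gamma .$$

Independently for each $r$, couple the pair $(h,m)$ of step 3 with a matrix $A_r^0$ as in Observation 3.1. The projection in step 3 does not increase the distance to $A_r^0$.

If $h\ge\eta/K^2$, the average in step 3 estimates $\nabla P_h\hat b(m)$ with mean squared error at most $L^2d^2/(qh)\le\eta d$. The event $h<\eta/K^2$ contributes at most $\eta d$, since always $\|\hat A_r-A_r^0\|^2\le K^2d$. Observation 3.1 therefore gives $\mathbb E\|\hat A_r-A_r^0\|^2\le C\Gamma$.

Put $M_r^0=A^0_{2r-1}-A^0_{2r}=\sum_j\xi_{j,r}v_jv_j^T$. Then $\mathbb E\mathcal E\le C\Gamma$. Given $s$, the matrices $M^0_r$ are independent, $|\xi_{j,r}|\le K$, and
$$\mathbb E\,\xi_{i,r}\xi_{j,r}=2F_j(f_j)\,\delta_{ij}.$$
By Hoeffding's inequality, all the products $\langle\xi_i,\xi_j\rangle_n$ are within $\eta$ of their means, except with probability at most $\eta/K^2$.

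On the exceptional event we use $\sum_jF_j(f_j)\le K^2d$. On its complement we use $2F_j(f_j)\le|\xi_j|_n^2+\eta$ and Proposition 3.2. ∎

## 4 Theory: independence index and main theorems

Call a source *$\lambda$-regular* if $S^{(1)}$ has Poincaré constant at most $\lambda$ and $\operatorname{Var}S_{[m,s]}\le\lambda$ for all $m$ and $s\in[2,3]$. A model is $\lambda$-regular if all its sources are. Section 5 shows that this includes log-concave sources, Gaussians among them, and bounded sources, discrete ones among them. Regularity is a condition on the comparison model and not on $X$.

We measure the non-Gaussianity of $S_j$ by
$$\nu_j=W_2^2\big(S_j+2Z,\ \mathcal N(0,\omega+4)\big).$$

**Proposition 4.1.** *For a $\lambda$-regular model, $s\in[2,3]$ and orthogonal $U$, each of the numbers*
$$\operatorname{TC}(U^TX+2Z),\qquad d\cdot\operatorname{dep}(U^TX+2Z),\qquad\sum_j\nu_j\kappa_j(U)\tag{9}$$
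*is at most $2D+C\lambda^4\sum_jF_j(b_j)\kappa_j(U)$.*

*Proof.* Propositions 2.3 and 2.4(a) and the triangle inequality give this bound for $W_2^2(U^TX^{(s)},T)$, for some $T$ with independent components. Add Gaussian noise of variance $4-s\ge1$ to both vectors. This bounds the second number, and (1) bounds the first. For the third, $\nu_j\le\|r_j^s(G)\|^2$, so $\nu_j\kappa_j\le\Delta^s_j(\kappa_j)$. ∎

We can now define a variant of the index of Bedychaj et al. (2019). Let $s$ be uniform in $[2,3]$. Given $s$, let $A,A'$ be independent copies of $\nabla P_hb_s(X^{(s-h)})$, with $h$ uniform in $(0,1)$. Up to the factor $1/s$, these are locally averaged weighted covariances. With $\operatorname{off}$ denoting the off-diagonal part, put
$$\mathcal I(U)=\mathbb E\|\operatorname{off}(U^T(A-A')U)\|^2 .$$

**Theorem 4.2.** *Let $X$ have exponential tails and let $VS$ be a $\lambda$-regular model. Then $\mathcal I(V)\le C\lambda^2D$, and every orthogonal $U$ satisfies*
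$$\operatorname{TC}(U^TX+2Z)\le C\lambda^4\big(\mathcal I(U)+\lambda^2D\big).$$
*In particular, every minimizer of $\mathcal I$ has $\operatorname{TC}(U^TX+2Z)\le C\lambda^6D$.*

*Proof.* Use Observation 3.1 with $f_j=b_j$, $K=\lambda$ and $g=b_s$. By Observation 2.2, $\mathbb E\|A-A^0\|^2\le C\lambda^2D$. So $\sqrt{\mathcal I(U)}$ differs by at most $C\lambda\sqrt D$ from $\sqrt{\mathcal I^0(U)}$, where $\mathcal I^0$ is defined using $A^0$. Since the $a_j$ are uncorrelated given $s$,
$$\mathcal I^0(U)=2\,\mathbb E_s\sum_jF_j(b_j)\Big(1-\sum_k(v_j\cdot u_k)^4\Big)\ge2\,\mathbb E_s\sum_jF_j(b_j)\kappa_j(U).$$
In particular $\mathcal I^0(V)=0$. Now average Proposition 4.1 over $s$. ∎

In the following statements, the dependence of $U^TX$ is computed for fixed $U$ and a fresh copy of $X$. The expectation is over the run of the algorithm.

**Theorem 4.3.** *For all $\lambda\ge1$ and $\varepsilon>0$, the parameters of Algorithm 1 can be chosen so that it runs in time $d^{O_{\lambda,\varepsilon}(1)}$ and has the following property. For every $X$ with $\lambda$-exponential tails and every $\lambda$-regular model $VS$, each of the three numbers in (9) has expectation at most*
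$$C\lambda^6\,W_2^2(X+Z,VS+Z)+\varepsilon d .$$

*Proof.* Take $K=\lambda$ and $f_j=b_j$. Observation 2.2 gives $e\le9D$. Propositions 3.3 and 4.1 bound each expectation by $C\lambda^6D+C\lambda^4\eta d$. Choose $\eta$ so that $C\lambda^4\eta\le\varepsilon$. ∎

To remove the model from the statement, we build one from the data. This also shows that restricting to orthogonal matrices costs only a constant factor.

**Observation 4.4.** *Let $X$ be whitened and have exponential tails. There is a model $VS$ with $\omega=1$ such that each $S_j$ has the law of a unit projection of $X$, and*
$$W_2^2(X,VS)\le16\,d\operatorname{opt}(X).$$

*Proof.* Let $W$ attain $\operatorname{opt}(X)$, and put $\delta^2=d\operatorname{opt}(X)$. Let $S$ have the product of the marginal laws of $W^TX$. For every $T$ with independent components,
$$W_2^2(S,T)=\sum_jW_2^2(S_j,T_j)\le W_2^2(W^TX,T).$$
Hence $W_2(W^TX,S)\le2\delta$.

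Write $W=V(W^TW)^{1/2}$ with $V$ orthogonal. Gelbrich's (1990) inequality says that centred vectors with covariances $\Sigma$ and $I$ are at $W_2$-distance at least $\|\Sigma^{1/2}-I\|$. Thus
$$\big(\mathbb E|W^TX-V^TX|^2\big)^{1/2}=\|(W^TW)^{1/2}-I\|\le2\delta .$$
Therefore $W_2(V^TX,S)\le4\delta$. ∎

**Theorem 4.5.** *For all $\lambda\ge1$ and $\varepsilon>0$ there are $\gamma>0$ and parameters of Algorithm 1, none depending on $d$, with the following property. If $X$ is whitened, has $\lambda$-exponential tails and satisfies $\operatorname{opt}(X)\le\gamma$, then in time $d^{O_{\lambda,\varepsilon}(1)}$ the algorithm returns an orthogonal $U$ with*
$$\mathbb E\operatorname{dep}(U^TX)\le\varepsilon .$$

*Proof.* Take the model of Observation 4.4. Its sources have $\lambda$-exponential tails, and $D\le W_2^2(X,VS)\le16\gamma d$. Apply Proposition 2.3 with $t=0$ and Proposition 2.4(b) with $\varepsilon/16$. For a constant $C_1=C_1(\lambda,\varepsilon)$ we get
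$$\operatorname{dep}(U^TX)\le32\gamma+\frac\varepsilon2+\frac{8C_1}d\sum_jF_j(b_j)\kappa_j(U).\tag{10}$$

The functions $b_j$ need not be Lipschitz. Let $f_j(y)=b_j(\max(-y_0,\min(y,y_0)))$. By (3), $f_j$ is nondecreasing and $K$-Lipschitz with $K=1+y_0^2$, and
$$|b_j(y)-f_j(y)|\le(2+4|y|)\,\mathbf 1_{|y|>y_0}.$$
Given $\eta$, the tail bound lets us choose $y_0=y_0(\lambda,\eta)$ so that $(b_j-f_j)^2$ has mean at most $\eta$ under the laws of both $S_j^{(s)}$ and $v_j\cdot X^{(s)}$.

Then (4) gives $F_j(b_j)\le2F_j(f_j)+2\eta$, and Observation 2.2 gives $e\le18D+2\eta d$. By Proposition 3.3 and (10),
$$\mathbb E\operatorname{dep}(U^TX)\le32\gamma+\frac\varepsilon2+CC_1(K^2\gamma+\eta).$$
First choose $\eta$ with $CC_1\eta\le\varepsilon/4$. This fixes $y_0$ and $K$. Then choose $\gamma$ with $(32+CC_1K^2)\gamma\le\varepsilon/4$. ∎

**Remark.** The whitening may be estimated. Suppose we observe an arbitrary invertible affine image of $X$, and let $\delta>0$ be small. By Chebyshev's inequality, $O_\lambda(d^2/\delta^2)$ samples suffice for the following to hold with probability $0.99$. The empirically whitened vector has $C\lambda$-exponential tails and lies within $C\delta\sqrt d$ of a rotation of $X$ in $W_2$. Once the model is chosen, the proofs use the input only through its tails and its distance to that model. So they apply on this event, whatever the condition number of the affine map.

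## 5 Examples

**Log-concave data.** A log-concave source has Poincaré constant at most $12\omega$ (Bobkov, 1999). Its weighted variances are at most $s$ by the Brascamp–Lieb inequality. So it is $13\omega$-regular, and it has $C\sqrt\omega$-exponential tails.

Let $X$ be any whitened log-concave vector and let $0<\sigma\le2$. All projections of $X$ are log-concave. Apply Theorem 4.3 to $2X/\sigma$ and the model of Observation 4.4 scaled by the same factor. We obtain, in polynomial time,
$$\mathbb E\operatorname{dep}(U^TX+\sigma Z)\le C_\sigma\operatorname{opt}(X)+\varepsilon,\qquad \tfrac1d\,\mathbb E\operatorname{TC}(U^TX+\sigma Z)\le C_\sigma\operatorname{opt}(X)+\varepsilon .$$
Here $C_\sigma$ is polynomial in $1/\sigma$, and $\operatorname{opt}(X)$ is not assumed to be small.

**Minimizing mutual information.** Suppose that the whitened vector $X$ has density $e^{-\psi}$ with $\nabla^2\psi\succeq\beta I$ for some $\beta>0$. For an orthogonal $V$, let $S$ have the product of the marginals of $V^TX$. Each $S_j+Z$ is strongly log-concave with parameter $\beta/(1+\beta)$. Talagrand's (1996) transportation inequality, in the form for strongly log-concave measures due to Otto and Villani (2000), gives
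$$D\le2(1+1/\beta)\operatorname{TC}(V^TX+Z)\le2(1+1/\beta)\operatorname{TC}(V^TX).$$
Consequently
$$\mathbb E\operatorname{TC}(U^TX+2Z)\le C(1+1/\beta)\inf_{V\text{ orthogonal}}\operatorname{TC}(V^TX)+\varepsilon d .$$
Apart from the smoothing on the left and the additive term, this is a constant-factor approximation for Comon's contrast.

**Distorted bounded sources.** Let $\omega=1$ and $|S_j|\le B_0$. The weighted variances are at most $B_0^2$, and $S_j+Z$ has Poincaré constant at most $e^{4B_0^2}$ (Bardet et al., 2018). By compactness, $\nu_j\ge c(B_0)>0$.

Let $X=VS+E$ have $\lambda$-exponential tails, where $E$ may depend on $S$ in any way and $\mathbb E|E|^2\le\gamma d$. Matching columns as in Proposition 2.3, and pairing the remaining ones arbitrarily, gives a signed permutation matrix $P$ with $\|U-VP\|^2\le4\sum_j\kappa_j$. Theorem 4.3 then yields, without smoothing,
$$\tfrac1d\,\mathbb E\min_P\|U-VP\|^2\le C(B_0)\,\gamma+\varepsilon,\qquad\mathbb E\operatorname{dep}(U^TX)\le C(B_0)\,\gamma+\varepsilon .$$
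The sources may have zero kurtosis.

One instance is a common random amplitude. Take $X=\varrho VS$, where $\varrho>0$ is independent of $S$ and $\varrho^2=1\pm\sqrt\gamma$ with equal probabilities. Then $|X|^2/d$ concentrates away from $1$, so the total variation distance between $X$ and $VS$ tends to one. Guarantees for a small fraction of outliers therefore do not cover this perturbation of $VS$.

## 6 Conclusion

Gaussian weighting can be used to find nearly independent coordinates in data that follow no ICA model. With exponential tails, this takes polynomial time, and the tolerated dependence per coordinate does not shrink as the dimension grows. Against regular models the loss is a constant factor, at a fixed resolution and up to an arbitrarily small additive term.

The guarantees are averages over coordinates, and the threshold $\gamma$ in Theorem 4.5 comes from a compactness argument. It remains to find its best value, to reduce the exponent of the running time, and to replace the semidefinite program by a faster step.
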